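# Relative Approximation with Box Queries Separates Partial from Robust Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Raghvendra, Shirzadian and Yao turn approximate solvers for $\lambda$-robust semi-discrete optimal transport (OT) into solvers for $\alpha$-partial OT, at the price of an additive error or a shortfall in transported mass. We show that, without such a concession, the two problems are exponentially far apart in a natural query model. The cost is $\|a-b\|^p$ for fixed $p\ge1$, and both distributions lie in $[0,1]^d$. One has $n$ atoms. The other has density at most $2^{\beta d}$ and is accessed through the exact masses of axis-parallel boxes.

First, a randomized algorithm estimates the robust cost within a factor $1+\varepsilon$ using $\mathrm{poly}(n,d,\beta,1/\varepsilon)$ queries. Second, for $2\le K\le\sqrt d/256$, approximating the partial cost within a factor $K^p$ needs $2^{\Omega(d/K^2)}$ randomized queries, even for $n=1$, $\alpha=1/2$ and $\beta=O(d)$. Up to polynomial factors, $2^{O(d/K^2)}$ queries suffice. Third, in fixed dimension $d\ge2$, a $(1+\varepsilon)$-approximation of the partial cost needs $\Omega(n\varepsilon^{-(d-1)})$ queries, with $\beta=O(\log(n/\varepsilon))$. The exponent $d-1$ is optimal when $d\ge2p+1$. Finally, exponential lower bounds persist if balls centered at the atoms may also be queried, and constant-factor approximation of the partial cost is NP-hard for an explicit family with a polynomial-time box oracle.

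## 1 Introduction

Let $\mu$ be a continuous distribution in $\mathbb R^d$, and let $\nu$ be a distribution on a set $B$ of $n$ points, called *sites*. Moving a unit of mass from $a$ to $b$ costs $\|a-b\|^p$. There are two standard ways to keep outliers from dominating the total cost. In *$\alpha$-optimal partial transport* ($\alpha$-OPT), only a mass of $\alpha$ has to be moved [6]. In *$\lambda$-robust OT* ($\lambda$-ROT), any amount may be left behind at a price of $\lambda$ per unit [15]. The second problem is the Lagrangian relaxation of the first.

Agarwal *et al.* [1] study how much of this relationship survives approximation. Their reduction preserves additive error up to a constant factor. From a robust solver with *relative* error $\varepsilon$, however, it obtains a partial plan that either has an extra additive error or moves only $\alpha-O(\varepsilon)$ mass [1, Theorems 3.3 and 3.5]. They also give a relative approximation for $\lambda$-ROT in time $n^{1+o(1)}\varepsilon^{-O(d)}$, up to a logarithmic dependence on the spread [1, Theorem A.1]. That algorithm queries the masses of hypercubes and the radii of balls of prescribed mass around the sites. They ask whether the dependence on $d$ and $1/\varepsilon$ can be made polynomial.

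We show that, for relative approximation with box queries, the answer is yes for the robust cost and no for the partial cost. In particular, no efficient reduction can remove the loss in [1].

**Related Work.** Relative approximations for complete semi-discrete OT in fixed dimension appear in [2]. Sampling gives additive approximations in any dimension [11]. Taşkesen *et al.* [17] prove that high-precision semi-discrete OT is #P-hard in unbounded dimension, a result that does not distinguish partial from robust transport. For covering problems, Mestre [14] shows that black-box use of Lagrangian relaxation must lose a constant factor.

The closest query bounds come from computational geometry. Driemel *et al.* [9] study the earth mover's distance between point sets under range-counting queries. Schibler *et al.* [16] show that $q$ adaptive deterministic box-*emptiness* queries approximate a convex hull with optimal error $\Theta(q^{-1/(d-1)})$. Our fixed-dimensional bound has the same exponent and uses the familiar device of packing perturbations along a sphere; see also [8]. The threshold $\sqrt{d/\log d}$ is known from approximating the diameter of a convex body in a different oracle model [4].

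Mass queries pose a difficulty that emptiness queries do not. By taking linear combinations of exact answers, an algorithm can measure regions that it never queries. We overcome this with signed measures that cancel on almost every query, in the spirit of the *ghosts* of discrete tomography [12]. Our high-dimensional ghost combines two standard tools of Boolean complexity, dual polynomials [5] and random restrictions.

**Our Results.** Throughout, $p\ge1$ is fixed, both distributions lie in $[0,1]^d$, and the density of $\mu$ is at most $2^{\beta d}$.

First, the robust cost can be estimated within a factor $1+\varepsilon$ with $\mathrm{poly}(n,d,\beta,\log\frac1\varepsilon)\,\varepsilon^{-2p}$ box queries (Theorem 4.3). The algorithm also returns a random routing rule whose mean is a feasible $(1+\varepsilon)$-approximate plan.

Second, for $2\le K\le\sqrt d/256$, the query complexity of estimating the partial cost within a factor $K^p$ is $2^{\Theta(d/K^2)}$, up to factors polynomial in $n,d,\beta$ and $\log\frac1\alpha$ (Theorems 3.2 and 4.5). Thus the best factor attainable with polynomially many queries is $\Theta((d/\log d)^{p/2})$. The lower bound also applies to plans, and it tolerates a relative mass shortfall of $\delta=2^{-\Theta(d)}$. Hence no constant-factor algorithm uses $\mathrm{poly}(n,d,\beta)\,\delta^{-o(1)}$ queries.

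Third, for fixed $d\ge2$, a $(1+\varepsilon)$-approximation of $\alpha$-OPT needs $\Omega(n\varepsilon^{-(d-1)})$ queries (Theorem 3.3). For cost estimation, we match the exponent of $\varepsilon$ when $d\ge2p+1$.

Finally, we consider two stronger forms of access to $\mu$. If balls centered at the sites may be queried for free, estimating the partial cost still needs $2^{\Omega(d)}$ queries for factor $3/2$, and $\Omega(\varepsilon^{1-\lfloor d/2\rfloor})$ queries for factor $1+\varepsilon$ in fixed dimension $d\ge4$ (Theorem 3.4). For an explicit family of distributions, the robust cost has a fully polynomial randomized approximation scheme, while constant-factor approximation of the partial cost is NP-hard (Theorem 3.5).

## 2 Hiding Mass from Box Queries

This section fixes the model and constructs the signed measures behind our lower bounds.

**Instances and queries.** A *plan* is a nonnegative measure $\tau$ on $[0,1]^d\times B$ whose marginals are at most $\mu$ and $\nu$. Write $\mathrm M(\tau)$ for its mass and $c(\tau)=\int\|a-b\|^p\,d\tau$ for its cost, where the norm is Euclidean. The partial and robust costs are
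$$P_\alpha=\min\{c(\tau):\mathrm M(\tau)=\alpha\},\qquad R_\lambda=\min_\tau\{c(\tau)+\lambda(1-\mathrm M(\tau))\}.$$

An algorithm knows $\nu$, the parameter $\alpha\in(0,1]$ or $\lambda>0$, and the bound $\beta\ge1$. A *box query* names a product of intervals $Q$ and receives the exact value $\mu(Q)$. Algorithms may be adaptive and randomized, and we count their queries in the worst case. Hypercubes are boxes. Conversely, inclusion–exclusion simulates a box by $2^d$ large hypercubes, so the two oracles are equivalent in fixed dimension.

**Approximation.** A *$(\kappa,\delta)$-estimate* is a number in $[P_{(1-\delta)\alpha},\,\kappa P_\alpha]$. A *$(\kappa,\delta)$-plan* is a plan of mass at least $(1-\delta)\alpha$ and cost at most $\kappa P_\alpha$. We omit $\delta$ when it is zero. A $\kappa$-estimate of $R_\lambda$ is a number in $[R_\lambda,\kappa R_\lambda]$.

An algorithm describes a plan by a *routing rule* $\varphi\ge0$, which stands for the measure $\tau_\varphi(da,b)=\varphi(a,b)\,\mu(da)$. It is a *$(\kappa,\delta)$-approximation algorithm* if it gives one of the following guarantees on all instances:

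- (a) it returns a $(\kappa,\delta)$-estimate with probability at least $2/3$;
- (b) it returns a rule $\varphi$ such that $\tau_\varphi$ is a $(\kappa,\delta)$-plan with probability at least $2/3$;
- (c) it returns a random rule $\varphi$ such that $\mathbb E\,\tau_\varphi$ is a $(\kappa,\delta)$-plan.

**Ghosts.** Let $\omega$ be a probability measure, called the *background*, and let $0<m\le1/4$. A *$\pi$-hidden ghost of strength $m$* is a random signed measure $\xi=\eta+\zeta$, taking finitely many values, such that:

- the *head* $\eta$ is a probability measure, and $\xi$ has total mass zero;
- the *tail* $\zeta$ satisfies $m|\zeta|\le\omega/4$;
- $\Pr[\xi(Q)\ne0]\le\pi$ for every box $Q$.

The ghost is *radially fixed* if the image of $\xi$ under $a\mapsto\|a\|$ is the same for all outcomes.

We want the head to be much closer to the origin than the background. We first achieve this on the Boolean cube. Write $|y|$ for the Hamming weight of $y$.

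**Lemma 2.1.** *For integers $1\le s<k/4$, there is a random signed measure $\psi$ on $\{0,1\}^k$, of total mass zero, with the following properties.*

*(i) $\psi$ equals $1$ at one point of weight $s$, vanishes at all other points of weight less than $k/4$, and satisfies $|\psi(y)|\le2^k$ everywhere.*

*(ii) $\Pr[\psi(C)\ne0]\le(3/4)^s$ for every subcube $C$.*

*(iii) The total mass of $\psi$ at each Hamming weight is not random.*

*Proof.* Choose disjoint sets $S,Z\subseteq[k]$ of size $s$ uniformly at random. Let $Y$ be the set of remaining coordinates, and put $z=\mathbf 1_{S\cup Y}$. For a function $f$ on the cube and $J\subseteq Y$, define
$$\widehat f(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(z-\mathbf 1_I).$$
Möbius inversion gives $f(\mathbf 1_S)=\sum_{J\subseteq Y}\widehat f(J)$. Define $\psi$ by
$$\int f\,d\psi=f(\mathbf 1_S)-\sum_{J\subseteq Y,\ |J|\le k/2}\widehat f(J)=\sum_{J\subseteq Y,\ |J|>k/2}\widehat f(J).\tag{1}$$
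In the middle expression, every point other than $\mathbf 1_S$ has weight at least $k-s-k/2>k/4$ and occurs at most $2^k$ times. This proves (i). All outcomes differ by permutations of the coordinates, which proves (iii).

If $J$ contains a coordinate on which $f$ does not depend, then $\widehat f(J)=0$. By (1), $\psi(C)=0$ whenever $C$ fixes at most $k/2$ coordinates. In particular, $\psi$ has total mass zero.

Any other subcube $C$ fixes more than $k/4$ coordinates to the same value. The support of $\psi$ lies in the face on which the coordinates in $S$ are $1$ and those in $Z$ are $0$. If the common value is $0$, then $C$ misses this face unless $S$ avoids all those coordinates. If it is $1$, the same holds with $Z$. Either event has probability at most $(3/4)^s$. $\square$

Passing to a density takes care. If each Boolean point is replaced by a small cube at a known location, a box can cut these cubes fractionally and destroy the cancellation. We therefore hide the location too.

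**Lemma 2.2.** *For integers $1\le s\le d/16$, there is a radially fixed, $2(3/4)^s$-hidden ghost in $[0,1]^d$ of strength $m=2^{-\Theta(d)}$. Its head lies in $\{\|a\|\le\sqrt{2s}\}$, and its background lies in $\{\|a\|\ge\sqrt d/8\}$. Both have density at most $2^{O(d^2)}$.*

*Proof.* Put $k=\lfloor d/2\rfloor$, $T=8k2^k$ and $h=1/(20T)$. For $0\le t<T$, let $\theta_t$ be the angle $30^\circ$ increased by $t/(2T)$ radians, and let
$$E_t=\{(r\cos\theta,r\sin\theta):1-h\le r\le1,\ \theta_t\le\theta\le\theta_t+h\}.$$
All $\theta_t$ lie between $30^\circ$ and $60^\circ$, so the points $(\cos\theta_t,\sin\theta_t)$ differ by at least $1/(4T)$ in each coordinate. Each $E_t$ lies within $2h$ of its point. Hence an axis-parallel line meets at most one $E_t$.

Set $E_{1,t}=E_t$ and $E_{0,t}=E_t/k$. For $y\in\{0,1\}^k$, let $u_{y,t}$ be the uniform distribution on $\prod_jE_{y_j,t}$. If $d$ is odd, append a coordinate uniform on $[0,1/k]$. Let $\omega$ be the average of all $u_{y,t}$ with $|y|\ge k/4$. Choose $t$ uniformly, choose $\psi$ independently as in Lemma 2.1, and put
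$$\xi=\sum_y\psi(y)\,u_{y,t}.$$
The head is the term of weight $s$. Its points have squared norm at most $s+(k+1)/k^2\le2s$. Background points have norm at least $(1-h)\sqrt{k/4}\ge\sqrt d/8$. The tail satisfies $|\zeta|\le4^kT\omega$, so we take $m=4^{-k}/(4T)$. Each planar factor has area $2^{-O(d)}$, which gives the density bound.

The law of $\|a\|$ under $u_{y,t}$ depends only on $|y|$. By Lemma 2.1(iii), the ghost is radially fixed.

Now fix a box $Q$ and view its first $2k$ sides as $k$ rectangles. For all but at most $8k$ values of $t$, none of their $4k$ bounding lines meets $E_{0,t}$ or $E_{1,t}$. For such $t$, each rectangle contains or misses each of these two sets. Then $\xi(Q)$ is a multiple of $\psi(C)$, where $C$ is empty or is a subcube determined by $Q$ and $t$. Therefore $\Pr[\xi(Q)\ne0]\le2^{-k}+(3/4)^s\le2(3/4)^s$. $\square$

## 3 Lower Bounds for Optimal Partial Transport

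**Hard instances.** Fix $\alpha=1/2$ and a ghost. Let $\sigma$ be a *spike*, meaning a distribution spread uniformly over tiny cubes at the sites. Define
$$\mu_0=(\tfrac12-m)\sigma+(\tfrac12+m)\omega,\qquad \mu_\xi=\mu_0+m\xi.\tag{2}$$
These are probability measures, and $\mu_\xi\ge\mu_0-\omega/4\ge\mu_0/2$. The spike supplies all but $m$ of the required mass almost for free. Under $\mu_\xi$, the rest can come from the head. Under $\mu_0$, it must come from $F=\operatorname{supp}\omega$.

**Lemma 3.1.** *Let $0\le\delta\le m$, and suppose $P_{1/2}(\mu_\xi,\nu)\le W$ for all $\xi$. Suppose also that every plan for $\mu_0$ or for some $\mu_\xi$ that has mass at least $(1-\delta)/2$ and moves at least $m/8$ from $F$ costs more than $\kappa W$. Then every $(\kappa,\delta)$-approximation algorithm makes at least $1/(4\pi)$ queries.*

*Proof.* Suppose it makes fewer. Fix its random choices and run it on $\mu_0$. By a union bound, with probability at least $3/4$ the ghost vanishes on all queried boxes. In that case the run on $\mu_\xi$ is identical and has the same output.

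Every plan for $\mu_0$ of mass at least $(1-\delta)/2$ moves at least $m/2$ from $F$. So a correct estimate for $\mu_0$ exceeds $\kappa W$ and is wrong for $\mu_\xi$. Since $\mu_\xi\ge\mu_0/2$, a correct rule for $\mu_0$ moves at least $m/4$ from $F$ under $\mu_\xi$, and is also wrong for $\mu_\xi$. Under guarantee (a) or (b), the algorithm therefore fails on some $\mu_\xi$ with probability at least $\frac23\cdot\frac34>\frac13$.

Under guarantee (c), average over both the random choices and $\xi$. The expected mass moved from $F$ under $\mu_\xi$ is at least $\frac34\cdot\frac12\cdot\frac m2>\frac m8$. For some $\xi$, the mean is therefore not a $(\kappa,\delta)$-plan. $\square$

**Theorem 3.2.** *Let $1\le K\le\sqrt d/256$. There are $\beta=O(d)$ and $\delta=2^{-\Theta(d)}$ such that every $(K^p,\delta)$-approximation algorithm for $n=1$ and $\alpha=1/2$ makes at least*
$$\tfrac18\,(4/3)^{\lfloor d/(256K)^2\rfloor}$$
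*box queries.*

*Proof.* Use Lemma 2.2 with $s=\lfloor d/(256K)^2\rfloor$. Place the site at the origin, let $\sigma$ be uniform on $[0,m/d]^d$, and set $\delta=m$. All densities are $2^{O(d^2)}$. Moving the spike and the head costs at most $W=2m(2s)^{p/2}$. Since $\sqrt d/8>16K\sqrt{2s}$, moving $m/8$ from $F$ costs at least $\frac m8(\sqrt d/8)^p>K^pW$. Apply Lemma 3.1. $\square$

**Fixed dimension.** When $d$ is fixed, a simpler ghost suffices: we put alternating signs on the corners of a small cube.

**Theorem 3.3.** *Fix $d\ge2$. For every $n$ and sufficiently small $\varepsilon$, every $(1+\varepsilon)$-approximation algorithm for $\alpha$-OPT makes $\Omega(n\varepsilon^{-(d-1)})$ box queries. This holds with $\alpha=1/2$, uniform $\nu$ and $\beta=O(\log(n/\varepsilon))$.*

*Proof.* Place the sites at $(i/n,0,\dots,0)$ for $0\le i<n$. Put $r=1/(4n)$, $h=\varepsilon r/\sqrt d$ and $\ell=C\varepsilon r$, where $C$ is a large constant depending on $d$ and $p$.

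For each site $b$, consider the points $x$ with $\|x-b\|=r$ such that every coordinate of $x-b$ is at least $r/(2\sqrt d)$. Choose $\Theta(\varepsilon^{-(d-1)})$ of them so that the cubes $x+[0,2\ell]^d$ are disjoint. Let $X$ be the set of all chosen points. For a uniformly random $x\in X$, put
$$\xi=\sum_{y\in\{0,1\}^d}(-1)^{|y|}\,\mathrm{Unif}\big(x+\ell y+[0,h]^d\big).$$
The head is the term $y=0$. Let $\omega$ be uniform on all the other cubes, over all $x\in X$, and take $m=2^{-d-2}/|X|$.

The measure $\xi$ is a product of $d$ signed measures of mass zero, the $j$th supported in $[x_j,x_j+2\ell]$. Thus $\xi(Q)\ne0$ forces $Q$ to have a corner in $x+[0,2\ell]^d$. So the ghost is $(2^d/|X|)$-hidden.

For small $\varepsilon$, all these cubes are within $2r$ of their own site and at least $2r$ from the others. Head points are at distance between $r$ and $(1+\varepsilon)r$ from their site. Background points have squared distance at least $r^2(1+C\varepsilon/\sqrt d)$ from it.

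Make the spike small enough to cost at most $\varepsilon mr^p$, which requires only $\beta=O(\log(n/\varepsilon))$. Each site has room for its spike and the head, so we may take $W=mr^p((1+\varepsilon)^p+\varepsilon)$. A plan of mass at least $1/2$ moves at least $m$ from outside the spike. If at least $m/8$ comes from $F$, its cost is at least $mr^p(1+C\varepsilon/(24\sqrt d))$ for small $\varepsilon$. This exceeds $(1+\varepsilon)W$ when $C$ is large. Apply Lemma 3.1 with $\delta=0$. $\square$

**Stronger access.** Balls around the sites would expose the heads above. With two sites, however, such queries cannot tell whether the mass near one site is the *same* mass that is near the other. This yields the first theorem below. Both are proved in Appendix A.

**Theorem 3.4.** *Suppose that, in addition to box queries, the algorithm is given the entire law of $\|a-b\|$ under $\mu$ for each site $b$. For $n=2$ and $\alpha=1/2$:*

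*(i) a $3/2$-estimate of $P_\alpha$ needs $2^{\Omega(d)}$ queries, with $\beta=O(d)$;*

*(ii) for fixed $d\ge4$ and small $\varepsilon$, a $(1+\varepsilon)$-estimate needs $\Omega(\varepsilon^{1-\lfloor d/2\rfloor})$ queries, with $\beta=O(\log(1/\varepsilon))$.*

**Theorem 3.5.** *Fix a rational $p\ge1$. There is a family of finitely described distributions, with $\beta=O(d)$, for which the mass of any rational box is exactly computable in polynomial time. On this family, $R_\lambda$ has a fully polynomial randomized approximation scheme for all rational $\nu$ and $\lambda$. Approximating $P_{1/2}$ within any constant factor is NP-hard, even for $n=1$.*

## 4 Algorithms for the Robust and Partial Costs

Both algorithms split the cube into boxes, query the mass of each box exactly, and use sampling only within a box. Sampling error then never has to be corrected by moving mass between distant regions.

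### 4.1 A Sampling Framework

Assume $\varepsilon$ is below a small constant, and set $\alpha=1$ in the robust case. Let $D(a)$ be the distance from $a$ to the nearest site, and put
$$L=\beta+\log\frac{nd}{\alpha\varepsilon},\qquad r_0=\frac{\varepsilon\alpha2^{-\beta}}{4n},\qquad W_0=\frac{\alpha r_0^p}{2},\qquad \Lambda=(12n\sqrt d)^p.$$
The density bound gives $\mu\{D\le r_0\}\le\varepsilon\alpha/2$. Hence $P_\alpha\ge W_0$. Moreover,
$$R_\lambda\ge\int\min\{D^p,\lambda\}\,d\mu.\tag{3}$$
If $\lambda\le r_0^p$, then (3) shows that the empty plan is $(1+\varepsilon)$-approximate. We may therefore assume $\lambda>r_0^p$, in which case $R_\lambda\ge W_0$. Note that $\log(1/W_0)=O(L)$.

**The partition.** We use a variant of the fair-split tree [7].

**Lemma 4.1.** *One can partition $[0,1]^d$ into $O(ndL)$ boxes such that the function $w$, equal to $\operatorname{diam}(Q)^p$ on each box $Q$, satisfies $w\le\Lambda D^p+W_0$.*

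*Proof.* Repeatedly split any box that contains a site and has $\operatorname{diam}^p>W_0$. Cut its longest side, of length $\ell$, in the middle third and at distance at least $\ell/(12n)$ from the corresponding coordinate of every site. Such a position exists because these coordinates divide the middle third into at most $n+1$ intervals.

Along a root-to-leaf path, each coordinate is cut $O(L)$ times. At most $n$ boxes are split at each depth, which gives the count.

Leaves containing a site have $w\le W_0$. If a leaf $Q$ contains none, then each site is separated from $Q$ by the cut of some ancestor. That ancestor has $\ell\ge\operatorname{diam}(Q)/\sqrt d$, so $D\ge\operatorname{diam}(Q)/(12n\sqrt d)$ on $Q$. $\square$

**Sampling within a box.** To sample from $\mu$ conditioned on a box, repeatedly halve a longest side and choose a half according to its mass. After $O(dL)$ queries, we reach a *cell* on which every cost $\|a-b\|^p$ varies by at most $\varepsilon W_0$. We may therefore analyze exact samples and compute with the centers of their cells. This changes any optimum by at most $\varepsilon W_0$.

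Let $c_\lambda(a,b)=\min\{\|a-b\|^p,\lambda\}$, with $\lambda=\infty$ for partial transport. Attach to a box $Q$ a *virtual point* $*$ with costs $c_\lambda(*,b)=\max_{a\in Q}c_\lambda(a,b)$. Let $\rho$ be a distribution on $Q\cup\{*\}$, and let $\theta\in\mathbb R_{\ge0}^B$ have sum at most $1$. Write $T(\rho,\theta)$ for the least $c_\lambda$-cost of sending mass $\theta_b$ from $\rho$ to each site $b$.

**Lemma 4.2.** *Let $\rho=t\rho_1+(1-t)\delta_*$, where $\rho_1$ is a distribution on $Q$, and let $\gamma,q\in(0,1)$. Let $\hat\rho_1$ be the empirical measure of $M=\Theta(\gamma^{-2}(n\log\frac2\gamma+\log\frac1q))$ samples from $\rho_1$. With probability at least $1-q$, the following holds for all $\theta$ and all $\hat t\in[0,1]$ with $|\hat t-t|\le\gamma t$. For $\hat\rho=\hat t\hat\rho_1+(1-\hat t)\delta_*$,*
$$|T(\hat\rho,\theta)-T(\rho,\theta)|\le O(\varepsilon)\,T(\rho,\theta)+O(\gamma\varepsilon^{1-p})\,t\min\{\operatorname{diam}(Q)^p,\lambda\}.$$

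The proof is in Appendix B.

### 4.2 Robust Transport

The value $R_\lambda$ is the complete transport cost for $c_\lambda$; see [15] and [1, Lemma F.2]. Let $\rho_Q$ be $\mu$ conditioned on a box $Q$ of the partition, ignoring boxes of mass zero. Then
$$R_\lambda=\min\sum_Q\mu(Q)\,T(\rho_Q,\theta_Q),\tag{4}$$
where the $\theta_Q$ are probability vectors with $\sum_Q\mu(Q)\theta_Q=\nu$.

**Algorithm.** Replace each $\rho_Q$ by the empirical measure of $M$ samples, and solve the resulting discrete transportation problem. We choose $M$ from Lemma 4.2 with $t=\hat t=1$ and $\gamma=\varepsilon^p/\Lambda$. We choose $q$ so that the total failure probability is at most $\varepsilon W_0/d^{p/2}$.

**Analysis.** Sampling does not change the feasible set in (4). By Lemma 4.1 and (3), we have $\int\min\{w,\lambda\}\,d\mu\le2\Lambda R_\lambda$. Lemma 4.2 therefore bounds the change in the optimum by
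$$O(\varepsilon)R_\lambda+O(\varepsilon/\Lambda)\int\min\{w,\lambda\}\,d\mu=O(\varepsilon)R_\lambda.$$

To obtain a routing rule, spread the mass $\mu(Q)/M$ of each sample over its cell in proportion to $\mu$. Route it as in the discrete solution, and then delete pairs whose cost exceeds $\lambda$. Before deletion, the second marginal is $\nu$ and the first has expectation $\mu$. So the mean is a feasible plan. Its robust cost is the expected $c_\lambda$-cost before deletion. This is at most $(1+O(\varepsilon))R_\lambda$, since the failure event contributes at most $\varepsilon W_0$.

The algorithm makes $O(ndL\cdot M\cdot dL)$ queries. Rescaling $\varepsilon$ and the returned estimate gives the following.

**Theorem 4.3.** *For every $d$ and $\lambda$, a $(1+\varepsilon)$-estimate of $R_\lambda$ can be computed with probability at least $2/3$, using $\mathrm{poly}(n,d,L)\,\varepsilon^{-2p}$ box queries and $\mathrm{poly}(n,d,\beta,1/\varepsilon)$ further operations. The algorithm also returns a random routing rule whose mean is a $(1+\varepsilon)$-approximate $\lambda$-robust plan.*

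We can now rule out efficient reductions, even those that alter the instance.

**Corollary 4.4.** *Suppose a reduction approximates $\alpha$-OPT using polynomially many box queries and polynomially many calls to an arbitrary estimator of the robust cost with inverse-polynomial relative error. Each call may use any $\lambda$, and any instance whose parameters $n,d,\beta$ are polynomially bounded and whose box masses are computable with polynomially many box queries to $\mu$. Then its approximation factor is $\Omega((d/\log d)^{p/2})$.*

*Proof.* Implement the calls by Theorem 4.3, taking medians to make failures negligible. The result uses $\mathrm{poly}(d)$ queries on the instances of Theorem 3.2. $\square$

### 4.3 Partial Transport

Inequality (3) has no analogue for $P_\alpha$, because discarded mass is free. We must first find a region that contains a good plan and little else. We do this by growing a union of boxes around each site in place of a ball. The query complexity is then governed by the number of boxes needed to approximate a ball. Appendix B gives the details and proves the following.

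**Theorem 4.5.** *With probability at least $2/3$, one can compute:*

*(i) for $2\le K\le\sqrt d$, a $K^p$-estimate of $P_\alpha$ with $2^{O(d/K^2)}\,\mathrm{poly}(n,d,\beta,\log\frac1\alpha)$ box queries;*

*(ii) for fixed $d\ge2$, a $(1+\varepsilon)$-estimate of $P_\alpha$ with $\mathrm{poly}(n,L)\,(\varepsilon^{-(d-1)}+\varepsilon^{-2p})$ box queries.*

## 5 Discussion

With box queries, relative approximation is exponentially harder for partial transport than for robust transport. This is consistent with the additive guarantees of [1]. The optimum in our high-dimensional instances is very small, as it must be, since sampling achieves inverse-polynomial additive error.

Our results have three limits. The lower bounds do not cover tilted polyhedra or balls with arbitrary centers. The robust plan in Theorem 4.3 is feasible in the mean, which is weaker than the explicit plan of [1]. We also do not determine the optimal dependence on $n$, or the exponent of $\varepsilon$ for partial transport when $d<2p+1$. Of these, the most interesting question is whether arbitrary balls and boxes together make the partial cost easy.

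## References

[1] P. K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Efficient algorithms for robust and partial semi-discrete optimal transport. *NeurIPS*, 2025.

[2] P. K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. *SODA*, 2024.

[3] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.

[5] M. Bun, J. Thaler. Approximate degree in classical and quantum computing. *Found. Trends Theor. Comput. Sci.* 15, 2022.

[6] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171, 2010.

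[7] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.

[8] A. Cornelissen, S. Apers, S. Gribling. How to compute the volume in low dimension? arXiv:2503.02207, 2025.

[9] A. Driemel, M. Monemizadeh, E. Oh, F. Staals, D. P. Woodruff. Range counting oracles for geometric problems. arXiv:2504.15292, 2025.

[10] K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.

[11] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.

[12] G. T. Herman, A. Kuba (eds.). *Discrete Tomography: Foundations, Algorithms, and Applications*. Birkhäuser, 1999.

[13] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

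[14] J. Mestre. Lagrangian relaxation and partial cover. *STACS*, 2008.

[15] D. Mukherjee, A. Guha, J. Solomon, Y. Sun, M. Yurochkin. Outlier-robust optimal transport. *ICML*, 2021.

[16] T. Schibler, J. Xue, J. Zhu. Approximating convex hulls via range queries. arXiv:2603.20943, 2026.

[17] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. *Math. Program.* 199, 2023.

## A Deferred Proofs from Section 3

### A.1 Proof of Theorem 3.4

Write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$. Place sites of mass $1/2$ at $b_1=(\frac12-v,0,\dots,0)$ and $b_2=(\frac12+v,0,\dots,0)$. On the upper half of the first plane, the distances $(r_1,r_2)$ to the sites are smooth coordinates, with range $|r_1-r_2|<2v<r_1+r_2$.

Choose disjoint intervals $I,J$ of equal length such that $(I\cup J)^2$ lies in this range. Define planar distributions $\rho^-$ and $\rho^+$ by taking $(r_1,r_2)$ uniform on
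$$(I\times J)\cup(J\times I)\qquad\text{and}\qquad(I\times I)\cup(J\times J),$$
respectively. Each $r_i$ has the same law under both. Let $\bar\rho$ be their average.

Given a radially fixed $\pi$-hidden ghost in $\mathbb R^{d-2}$ and a spike $\sigma$, put
$$\mu_0=(\tfrac12-m)\sigma+(\tfrac12+m)\,\bar\rho\otimes\omega,\qquad\mu^\pm_\xi=\mu_0+m\,\rho^\pm\otimes\xi.$$
These are probability measures, since $\rho^\pm\le2\bar\rho$ and $m|\zeta|\le\omega/4$. We have $\|a-b_i\|^2=r_i^2+\|a'\|^2$, where $a'$ is the component of $a$ in $\mathbb R^{d-2}$. So the radial laws given to the algorithm depend neither on the sign nor on $\xi$.

Consider an algorithm making $N$ queries, and fix its random choices. Give it these common radial laws and answer its first $N$ box queries according to $\mu_0$. With probability at least $1-N\pi$ over $\xi$, this is its run on both $\mu_\xi^+$ and $\mu_\xi^-$. On the other hand, for each $\xi$ it must be correct on both instances with probability at least $1/3$. If their costs differ by more than the approximation factor, then $N\ge1/(3\pi)$. It remains to choose the parameters.

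**Part (i).** Take $v=1/24$, $I=[1.05v,1.1v]$ and $J=[2.95v,3v]$. Use Lemma 2.2 in dimension $d-2$, scaled by $1/\sqrt{d-2}$. Choose $s=\Omega(d)$ small enough that the head has norm at most $0.05v$. The background has norm at least $1/8=3v$.

Under $\mu^-_\xi$, all $m$ units of head mass are within $1.15v$ of a site. With a sufficiently small spike, of side $2^{-O(d)}$, the cost is at most $m(1.2v)^p$.

Under $\mu^+_\xi$, all mass outside the spike is at distance at least $v$ from both sites. All but $m/2$ of it is at distance at least $2.9v$. By convexity, the cost is at least $\frac m2(v^p+(2.9v)^p)\ge m(1.95v)^p$. The ratio exceeds $3/2$, and $\pi=2^{-\Omega(d)}$.

**Part (ii).** Take $v=1/8$, $I=[\frac14,\frac14+\varepsilon]$ and $J=I+C\varepsilon$ for a large constant $C$. Put $k=\lfloor d/2\rfloor-1$.

For an angle $\theta$, consider the two planar regions with angle in $[\theta,\theta+\varepsilon]$ and radius in $I$ or in $J$. Let $\xi_\theta$ be the uniform distribution on the first minus that on the second. Choose $\theta$ uniformly among the multiples of $\varepsilon$ radians between $30^\circ$ and $60^\circ$. An axis-parallel line meets the support of $\xi_\theta$ for only $O(1)$ choices. Hence any rectangle has nonzero $\xi_\theta$-mass with probability $O(\varepsilon)$.

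Let $\xi$ be the product of $k$ independent copies, with an extra coordinate uniform on $[0,\varepsilon]$ if $d$ is odd. Its head is the cell with all radii in $I$. Let $\omega$ be the average of all possible non-head cells. This is a radially fixed $O(\varepsilon^k)$-hidden ghost of strength $\Theta(\varepsilon^k)$.

Put $S=(k+1)/16$. Under $\mu^-_\xi$, head points have squared distance at most $S+O(\varepsilon)$ from a site, where the constant does not depend on $C$. Under $\mu_\xi^+$, all mass outside the spike has squared distance at least $S$ from both sites, and all but $m/2$ of it has squared distance at least $S+C\varepsilon/2$. Make the spike cost at most $\varepsilon m$. For large $C$ and small $\varepsilon$, the ratio of the two costs exceeds $1+\varepsilon$. $\square$

### A.2 Proof of Theorem 3.5

Given a solvable system $Hy=z$ over $\mathbb F_2$ with $z\ne0$, it is NP-hard to approximate the least Hamming weight $w_*$ of a solution within any constant factor [3]. This is the nearest codeword problem.

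Let $d$ be the number of variables, $h=2^{-d}/(2d)$ and $m=2^{-d-1}$. Let $t(y)$ be the integer whose binary digits are $y$, and put
$$C_y=y/2+t(y)h\mathbf 1+[0,h]^d.$$
Let $\mu$ spread mass $\frac12-m$ uniformly on $[0,m/d]^d$, and mass $\frac12+m$ uniformly on the cubes $C_y$ with $Hy=z$. Then $\beta=O(d)$. Each such cube has mass at least $m$, and its points have norm between $\sqrt{|y|}/2$ and $\sqrt{|y|}$. With one site at the origin,
$$2^{-p}\,m\,w_*^{p/2}\le P_{1/2}\le2m\,w_*^{p/2}.$$
This proves hardness.

Now fix a rational box $Q$. For each coordinate and each bit $e$, the integers $t$ for which $e/2+[th,(t+1)h]$ lies in the corresponding side of $Q$ form an interval. At most two further values of $t$ give a partial overlap of positive length. The range of $t$ thus splits into $O(d)$ exceptional values and $O(d)$ intervals. On each interval, $C_y$ lies in $Q$ if $y$ belongs to a fixed, possibly empty, subcube, and otherwise misses $Q$ up to a null set.

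The condition that $t(y)$ lies in an interval is a disjoint union of $O(d)$ subcubes. Gaussian elimination counts the solutions in any subcube, and the exceptional cubes are handled directly. So $\mu(Q)$ is computable in polynomial time. Theorem 4.3, with costs and sampling probabilities rounded to polynomially many bits, gives the approximation scheme. $\square$

## B Deferred Proofs from Section 4

### B.1 Proof of Lemma 4.2

The proof is a standard uniform-convergence argument for the semi-discrete dual, after distant sites have been flattened. The idea of averaging sampled plans to restore the marginals, used in Section 4.2, is familiar from minibatch OT [10].

Let $s=\operatorname{diam}(Q)$. For each site at distance at least $s/\varepsilon$ from $Q$, replace its cost on $Q$ by the constant $c_\lambda(*,b)$. Let $T'$ be the resulting transport cost, so that $T\le T'\le(1+\varepsilon)^pT$. Every site's cost now varies over $Q\cup\{*\}$ by at most
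$$H=p(2/\varepsilon)^{p-1}\min\{s^p,\lambda\}.$$

Add a site of cost zero to receive the unused mass. Subtracting a constant from one site's costs does not affect $T'(\hat\rho,\theta)-T'(\rho,\theta)$, so to bound this difference we may assume that all costs $c'$ lie in $[0,H]$. Kantorovich duality gives
$$T'(\rho,\theta)=\max_{y\in[0,H]^{n+1}}\Big(\theta\cdot y+\int f_y\,d\rho\Big),\qquad f_y(a)=\min_b\big(c'(a,b)-y_b\big).$$
To justify the range of $y$, shift it so that its maximum is $H$, and then raise its negative entries to zero. The second step leaves $f_y$ unchanged and does not decrease the objective.

The functions $f_y$ take values in $[-H,H]$ and are $1$-Lipschitz in $y$ for the maximum norm. Apply Hoeffding's inequality on a grid of spacing $\gamma H$. With probability at least $1-q$,
$$\sup_y\Big|\int f_y\,d(\hat\rho_1-\rho_1)\Big|=O(\gamma H).$$
Since $\hat\rho-\rho=t(\hat\rho_1-\rho_1)+(\hat t-t)(\hat\rho_1-\delta_*)$, we get $|T'(\hat\rho,\theta)-T'(\rho,\theta)|=O(t\gamma H)$ for all $\theta$. Comparing $T'$ with $T$ finishes the proof. $\square$

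### B.2 Proof of Theorem 4.5

Let $U$ be a finite union of full-dimensional boxes centered at the origin. Suppose it contains the unit ball and lies in the ball of radius $K_0\le2\sqrt d$. Suppose also that $U=U_1\cup\dots\cup U_N$ for boxes $U_i$, not necessarily centered, that cover almost every point at most $\chi$ times. We show that a $(1+O(\varepsilon))K_0^p$-estimate of $P_\alpha$ takes
$$\mathrm{poly}(n,d,L,\chi,\log N)\,(N+\varepsilon^{-2p})\tag{5}$$
queries, and then choose $U$.

**Structure of a good plan.** The gauge $g(x)=\min\{r\ge0:x\in rU\}$ is continuous, and $\|x\|/K_0\le g(x)\le\|x\|$. Let $\tau^*$ be an optimal plan of mass $\alpha$ for the cost $g(a-b)^p$. Then $c(\tau^*)\le K_0^pP_\alpha$.

Let $r_b\le\sqrt d$ be the essential supremum of $g(a-b)$ over the mass sent to $b$, with $r_b=0$ if there is none. The plan $\tau^*$ transports all of $\mu$ in $b+r_bU$. Otherwise, since the boundary of this set is null, we could exchange some of the farthest mass sent to $b$ for strictly closer unused mass. By Lemma 4.1,
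$$\int_{b+r_bU}w\,d\mu\le\Lambda c(\tau^*)+W_0\le2\Lambda K_0^pP_\alpha.\tag{6}$$

**Finding a region.** Try each of the $O(L)$ guesses $G=2^jW_0\le2d^{p/2}$ with $j\ge0$, and put $\Gamma=2\chi\Lambda K_0^pG$. The function
$$\Phi_b(r)=\sum_i\int_{b+rU_i}w\,d\mu$$
can be evaluated with $O(NndL)$ queries. It lies between $\int_{b+rU}w\,d\mu$ and $\chi$ times that integral.

If $\Phi_b(\sqrt d)\le\Gamma$, set $r_b^+=\sqrt d$. Otherwise, bisect $[0,\sqrt d]$ while maintaining $\Phi_b(r_b^-)\le\Gamma<\Phi_b(r_b^+)$. By the density bound, the integral of $w$ over the shell between the two dilates is at most $2^{O(dL)}(r_b^+-r_b^-)$. After $O(dL)$ steps, it is at most $W_0$. Hence
$$V=\bigcup_b\,(b+r_b^+U)\quad\text{satisfies}\quad\int_Vw\,d\mu\le2n\Gamma.\tag{7}$$
If $G\ge P_\alpha$, then (6) gives $\Phi_b(r)\le\Gamma$ for all $r\le r_b$. In that case $r_b^+\ge r_b$, and $\tau^*$ uses only mass in $V$.

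In each box $Q$ of the partition, move the mass outside $V$ to the virtual point. Let $P^V$ be the partial cost of the resulting instance. Costs have only increased, so $P^V\ge P_\alpha$. If $G\ge P_\alpha$, then $\tau^*$ is unaffected, so $P^V\le K_0^pP_\alpha$.

**Estimating $P^V$.** The set $Q\cap V$ is a union of $nN$ boxes with overlap at most $n\chi$. Query their masses and use the method of [13]: choose a box in proportion to its mass, sample a point in it, and accept with probability equal to the reciprocal of the number of boxes containing the point. That number can be determined exactly with $O(d\log(2nN))$ extra queries, by continuing the sampling with a binary search over the box endpoints in each coordinate.

Accepted points have the law of $\mu$ conditioned on $Q\cap V$, and the acceptance probability is at least $1/(n\chi)$. Thus $O(n\chi M)$ trials give, with probability at least $1-q$, both the $M$ samples for Lemma 4.2 and an estimate $\hat t\le1$ of $t=\mu(Q\cap V)/\mu(Q)$ with relative error $\gamma$.

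Take $\gamma=\varepsilon^p/(n\chi\Lambda K_0^p)$, and take $q$ small enough for a union bound over all boxes and guesses. The value $P^V$ has the form (4), where now the $\theta_Q$ have sum at most $1$, and $\sum_Q\mu(Q)\theta_Q$ is at most $\nu$ and has total mass $\alpha$. Sampling again leaves the feasible set unchanged. By Lemma 4.2 and (7), the discrete optimum $E_G$ satisfies
$$|E_G-P^V|\le C\varepsilon(P^V+G)$$
for a constant $C$.

Return $\min_G(E_G+C\varepsilon G)/(1-C\varepsilon)$. Every term is at least $P_\alpha$. A guess $G\in[P_\alpha,2P_\alpha]$ gives a term of at most $(1+O(\varepsilon))K_0^pP_\alpha$. The number of queries is (5).

**Part (i).** Put $k=\lfloor K^2/4\rfloor$, and divide the coordinates into $\ell=\lceil d/k\rceil$ groups of size at most $k$. For positive integers $j_1,\dots,j_\ell$ with sum at most $2\ell$, take the centered box whose half-width on group $i$ is $\sqrt{j_i/\ell}$. Let $U$ be the union of these boxes.

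A point $x$ of the unit ball lies in the box with $j_i=1+\lfloor\ell\|x^{(i)}\|_\infty^2\rfloor$, where $x^{(i)}$ is its restriction to group $i$. Every box lies in the ball of radius $K_0=\sqrt{2k}\le K/\sqrt2$. Moreover, $\chi\le N\le4^\ell=2^{O(d/K^2)}$. Apply (5) with a sufficiently small constant $\varepsilon$.

**Part (ii).** Take the grid of side $\varepsilon/\sqrt d$ with a vertex at the origin, and let $U$ be the union of its cells that meet the open unit ball. This is a union of centered boxes, and $K_0=1+\varepsilon$ is valid. It splits into $N=O(\varepsilon^{-(d-1)})$ columns with disjoint interiors, so $\chi=1$. Apply (5) and rescale $\varepsilon$. $\square$
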